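# Divergence Sets of Generalized Curvelet Series. Sharp Dimension Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized curvelet series of a square-integrable function converges in norm in any order. We find how much of this survives pointwise. The windows are assumed nonnegative, and the aspect-ratio weight doubling, with order of decay $\gamma<1$. For every Besov space $B^s_q(L_p(\mathbb R^2))$ with $s>0$ (intersected with $L_2$ if $p>2$), apart from the borderline case $p=\infty$, $s=\gamma$, we determine the largest Hausdorff dimension of a set on which a rearranged curvelet series can diverge.

Hard and soft thresholding obey the same bound. They attain it, except possibly when $1<p<2$ and $\gamma(2/p-1)\le s<1/p$. For parabolic curvelets and functions in $\operatorname{Lip}(s)\cap L_2$, thresholding converges uniformly if $s>1/2$, and can diverge on a set of dimension $2-2s$ if $s\le1/2$. For the same curvelets it can diverge almost everywhere on a square when $p<2$ and $s<1/p-1/2$.

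## 1. Convergence of Curvelet Series

Blanco-Silva [3] replaces the parabolic scaling of Candès and Donoho [6] by an aspect-ratio weight $\tau(\alpha)$, the angular half-width of a curvelet of frequency $\alpha$. The resulting system is a tight frame, so its series converge in $L_2$ after any permutation [3, §1.5]. For $f\in\operatorname{Lip}(s)$, the estimates in [3, §2.1.1] also give absolute convergence of the fine scales of the continuous expansion, provided $\tau(\alpha)\gtrsim\alpha^{-r}$ and $3r/(1-r)<s\le 1/2$. We determine how far such statements can be pushed, pointwise, for the frame expansion.

We assume throughout that

$$\tau(\alpha)\lesssim\tau(2\alpha)\ \text{ for large }\alpha,\qquad \gamma:=\limsup_{\alpha\to\infty}\frac{\log(1/\tau(\alpha))}{\log\alpha}<1. \tag{1}$$

The second condition says that the length of a curvelet tends to zero at a power rate. Parabolic scaling has $\gamma=1/2$. For $0\le d\le2$, set

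$$\sigma(d)=\frac{2-d}{p}+\begin{cases}\gamma\,(d-p)_+/p,&0<p\le1,\\ \gamma\,(2/p-1)(d-1)_+,&1\le p\le2,\\ (1-2/p)\min\{\gamma,\,1-d/2\},&2\le p\le\infty.\end{cases} \tag{2}$$

For $0<s\le\sigma(0)$, let $D(s,p)$ be the largest $d\in[0,2]$ with $\sigma(d)\ge s$. Explicitly:

| Range of $p$ | $D(s,p)$ |
|---|---|
| $0<p\le1$ | $\min\big\{2,\ \max\{2-sp,\ \frac{2-sp-\gamma p}{1-\gamma}\}\big\}$ |
| $1\le p\le2$ | $\min\big\{2,\ \max\{2-sp,\ 1+\frac{1-sp}{1-\gamma(2-p)}\}\big\}$ |
| $2\le p<\infty$ | $\min\{2-2s,\ 2-2\gamma-p(s-\gamma)\}$ |
| $p=\infty$ | $2-2s$ |

Theorem 1.1 concerns rearranged and thresholded series of functions in $B^s_q(L_p)$, taken also in $L_2$ when $p>2$. They converge uniformly if $s>\sigma(0)$, and otherwise outside a set of dimension at most $D(s,p)$. Theorem 2.1 shows that this dimension is attained by a rearrangement whenever $s<\sigma(0)$. It is also attained by thresholding, outside the range excluded in the abstract.

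For regular wavelets the corresponding dimension is $2-sp$ (see Aubry [1], Esser and Jaffard [8]), and Tao [13] proved that wavelet thresholding converges almost everywhere on $L_p$, $1<p<\infty$. When $\gamma>0$, our examples show that neither statement carries over to curvelets in general. For the trigonometric system, divergence under thresholding is due to Körner [10], and logarithmic conditions for rearrangements in $L_2$ are studied by Karagulyan [9].

The closest results for curvelets are embeddings between Besov and decomposition spaces ([3, §2.1.2], [4], [15]), which lose a power of the number $N$ of directions. A loss of $N^{|1-2/p|}$ is also known for homogeneous multipliers oscillating $N$ times around the circle [5], [7], and two of our examples start from such multipliers. We know of no earlier determination of the size of divergence sets for curvelets.

In §1.1 we fix the frames and summation methods, and in §1.2 we prove the upper bound. Section 2 contains the examples.

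### 1.1. Curvelet Frames.

**1.1.1. Definitions. Summation methods.** Write $e(t)=e^{2\pi it}$, $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$, and $\xi=\rho e^{i\omega}$. Fix $\alpha_0>1$ and smooth *nonnegative* windows $W,V$, supported in $[1/\alpha_0,\alpha_0]$ and $[-1,1]$, with

$$W(\rho)^2+W(\alpha_0\rho)^2=1\quad(1/\alpha_0\le\rho\le1),\qquad V(t)^2+V(t-1)^2=1\quad(0\le t\le1).$$

As in [3], $\tau$ takes values in $(0,\pi/4)$ and decreases to zero for large $\alpha$. Put $N_n=\lceil2\pi/\tau(\alpha_0^n)\rceil$. By (1), $N_{n+1}\asymp N_n$ for large $n$. When the scale $n$ is understood, we write $\alpha=\alpha_0^n$ and $N=N_n$.

A *wedge* is a pair $w=(n,k)$ with $n\in\mathbb Z$ and $k\in\mathbb Z/N_n\mathbb Z$. Its direction is $\theta_w=e^{2\pi ik/N}$. Define

$$m_w(\xi)=W(\rho/\alpha)\,V\Big(\frac{N\omega}{2\pi}-k\Big),\qquad \hat\psi_w=m_w,\qquad P_wf=f*\psi_w,$$

where $\omega$ is taken within $\pi$ of $2\pi k/N$. Then $\sum_wm_w^2=1$ off the origin.

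Let $\Lambda_w$ be any lattice such that the translates of $\{m_w\ne0\}$ by the dual lattice are disjoint, and let $|\Lambda_w|$ be its covolume. The square lattices of [3] are allowed, and so are rotated rectangular lattices as in [6]. The curvelets are

$$\phi_i=|\Lambda_w|^{1/2}\psi_w(\cdot-\beta),\qquad i=(w,\beta),\quad\beta\in\Lambda_w,$$

and $\mathbb F_n$ denotes the set of indices of scale $n$. Put $R_wu=|\Lambda_w|\sum_\beta u(\beta)\psi_w(\cdot-\beta)$. Expansion in Fourier series gives

$$R_wP_w=P_w^2,\qquad \sum_\beta|\langle f,\phi_{w,\beta}\rangle|^2=\|P_wf\|_2^2,\qquad \sum_\beta|\phi_{w,\beta}(x)|^2=\|\psi_w\|_2^2. \tag{3}$$

In particular, $\{\phi_i\}$ is a tight frame with bound $1$.

Let $X^s_{p,q}$ be $B^s_q(L_p(\mathbb R^2))$ if $p\le2$, and its intersection with $L_2$ if $p>2$. Its elements have locally square-integrable Fourier transforms. By (3) and the Cauchy–Schwarz inequality, the part of their curvelet series with scales $n\le n_0$ converges absolutely and uniformly, for each $n_0$.

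**Definition.** A *thresholding rule* is a non-decreasing function $\lambda:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and satisfies $\lambda(u)\ge1-1/u$. The associated operators are

$$T_\varepsilon f=\sum_n\sum_{i\in\mathbb F_n}\lambda\Big(\frac{|\langle f,\phi_i\rangle|}{\varepsilon\|\phi_i\|_2}\Big)\langle f,\phi_i\rangle\phi_i.$$

Thresholding *converges at* $x$ if the series $T_\varepsilon f(x)$ converge and have a limit as $\varepsilon\to0$.

Hard thresholding is $\lambda=\mathbf 1_{(1,\infty)}$, and soft thresholding is $\lambda(u)=(1-1/u)_+$. With $\varepsilon_w=\varepsilon\|\psi_w\|_2$ and $\Theta_w(z)=\lambda(|z|/\varepsilon_w)z$, we have

$$T_\varepsilon f=\sum_wR_w\Theta_w(P_wf),\qquad|\Theta_w(z)|\le|z|,\qquad|\Theta_w(z)-z|\le\varepsilon_w. \tag{4}$$

**1.1.2. Size estimates.** Let $\kappa$ be an exponent that may be taken as large as needed, and set

$$|x|_w=\alpha\big(|x\cdot\theta_w|+N^{-1}|x\cdot\theta_w^\perp|\big),\qquad K_N(x)=(1+|x|)^{-1}(1+|x|/N)^{-\kappa}.$$

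**Lemma 1.1.** *There is $C_0\ge1$ such that, for $n\ge0$, $w=(n,k)$ and every $\kappa$,*

$$|\psi_w(x)|\lesssim\alpha^2N^{-1}(1+|x|_w)^{-\kappa},\qquad\|\psi_w\|_2^2\asymp\alpha^2/N, \tag{5}$$

$$N^{-1}\sum_k(1+|x|_{(n,k)})^{-\kappa-3}\lesssim K_N(\alpha x), \tag{6}$$

$$|\Lambda_w|\,\#\{\beta\in\Lambda_w:|\beta-x|_w\le C_0\}\asymp N/\alpha^2, \tag{7}$$

$$\|R_wu\|_\infty\lesssim\sup|u|,\qquad\sum_{i\in\mathbb F_n}|\phi_i(x)\phi_i(y)|\lesssim\alpha^2K_N(\alpha(x-y)). \tag{8}$$

*Proof.* The substitution $\xi=\alpha(u_1\theta_w+N^{-1}u_2\theta_w^\perp)$ turns $m_w$ into a function with uniformly bounded support and derivatives. This gives (5). The same pointwise bound holds for the inverse transform of any function with the same support and with $|\partial_\rho^j\partial_\omega^lm|\lesssim\alpha^{-j}N^l$.

For (6), use $|x|_w\ge\alpha|x|/N$ and

$$N^{-1}\sum_k(1+\alpha|x\cdot\theta_{(n,k)}|)^{-2}\lesssim(1+\alpha|x|)^{-1}+N^{-1}.$$

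By (5), half of $\|\psi_w\|_2^2$ comes from a set $\{|y|_w\le C\}$. Integrating the last identity in (3) over $\{|y-x|_w\le C+1\}$ gives the upper bound in (7) for radius $1$, hence for any fixed radius. Consequently, for $C_0$ large, the terms with $|\beta-x|_w>C_0$ supply at most half of that identity. This gives the lower bound. Finally, (8) follows from (5), (6) and (7). ∎

### 1.2. Upper Bounds for the Dimension.

We integrate a maximal function against fractal measures, as is done for dispersive equations in [2]. Fix a family $\mathcal C_n$ of subsets of $\mathbb F_n$ that is totally ordered by inclusion, and put

$$\mathcal M_nf(x)=\sup_{A\in\mathcal C_n}\Big|\sum_{i\in A}\langle f,\phi_i\rangle\phi_i(x)\Big|.$$

A *$d$-measure* is a probability measure $\mu$, supported in a disc of radius $1$, with $\mu(B(x,r))\le C_\mu r^d$ for all $x,r$. The constants below may depend on $C_\mu$, but not on $\mathcal C_n$.

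**Lemma 1.2.** *If $\mu$ is a $d$-measure and $n\ge1$, then $\|\mathcal M_nf\|_{L_2(\mu)}\lesssim n\,\alpha^{1-d/2}\|f\|_2$.*

*Proof.* Let $\|f\|_2=1$ and $c_i=\langle f,\phi_i\rangle$. For $A\subset\mathbb F_n$, the function $G=\sum_Ac_i\phi_i$ has spectrum in $B(0,\alpha_0\alpha)$, so $|G|^2\lesssim|G|^2*\alpha^2(1+\alpha|\cdot|)^{-3}$. Therefore

$$\|G\|^2_{L_2(\mu)}\lesssim\alpha^{2-d}\|G\|_2^2\le\alpha^{2-d}\sum_A|c_i|^2. \tag{9}$$

By Fatou's lemma, it suffices to treat the initial segments of a finite list of indices. Split the list greedily into at most $2\alpha^2+1$ consecutive groups, each of which is a single index or has $\sum|c_i|^2\le\alpha^{-2}$. Since $\sum_{\mathbb F_n}|\phi_i(x)|^2\lesssim\alpha^2$, an incomplete group contributes $O(1)$.

For complete groups we use the Menshov–Rademacher argument. An initial segment is a union of $O(n)$ dyadic blocks of groups. Its squared modulus is thus at most $O(n)$ times the sum of the squared moduli of all dyadic blocks. Apply (9) to each block, and note that each index lies in $O(n)$ blocks. ∎

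**Proposition 1.1.** *If $f\in X^s_{p,\infty}$ and $\mu$ is a $d$-measure, then*

$$\|\mathcal M_nf\|_{L_{\min(p,1)}(\mu)}\lesssim\alpha^{\sigma(d)-s+o(1)}\qquad(n\to\infty).$$

*Proof.* The coefficients of scale $n$ are those of a Littlewood–Paley piece $f_n$, with spectrum in $B(0,C\alpha)$ and $\|f_n\|_p\lesssim\alpha^{-s}$. For any $g\in L_1+L_\infty$, (8) gives

$$\mathcal M_ng(x)\lesssim\int\alpha^2K_N(\alpha(x-y))|g(y)|\,dy. \tag{10}$$

Let $p\le1$. Summing over dyadic $R\ge1$,

$$\int K_N(\alpha(x-y))^p\,d\mu(x)\lesssim\sum_R(R/\alpha)^dR^{-p}(1+R/N)^{-\kappa p}\lesssim n\,\alpha^{-d}N^{(d-p)_+}. \tag{11}$$

Tile the plane by squares $Q_z$ of side $1/\alpha$ and center $z$. The Plancherel–Pólya inequality [14, Ch. 1] states that $\sum_z\sup_{Q_z}|f_n|^p\lesssim\alpha^2\|f_n\|_p^p$. By (10),

$$(\mathcal M_nf)^p\lesssim\sum_zK_N(\alpha(\cdot-z))^p\sup_{Q_z}|f_n|^p.$$

Hence $\int(\mathcal M_nf)^pd\mu\lesssim n\,\alpha^{2-d-sp}N^{(d-p)_+}$. This is the claim, because $N\le\alpha^{\gamma+o(1)}$.

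By (10) and (11), the sublinear operator $\mathcal M_n$ maps $L_1$ to $L_1(\mu)$ with norm $O(n\alpha^{2-d}N^{(d-1)_+})$. It maps $L_\infty$ to $L_\infty(\mu)$ with norm $O(\|K_N\|_1)=O(N)$. Interpolation with Lemma 1.2 bounds its norm from $L_p$ to $L_p(\mu)$ by a constant times

$$n\,\alpha^{(2-d)/p}N^{(2/p-1)(d-1)_+}\quad(1\le p\le2),\qquad n\,\alpha^{(2-d)/p}N^{1-2/p}\quad(p\ge2).$$

For $p\ge2$ there is a second bound. Apply Lemma 1.2 to the restriction of $f_n$ to the double of the disc supporting $\mu$, and (10) to the rest. Since $\gamma<1$, the rest contributes $O(\|f_n\|_p)$ when $\kappa$ is large. Thus $\|\mathcal M_nf\|_{L_2(\mu)}\lesssim n\alpha^{1-d/2}\|f_n\|_p$. The smaller of the two bounds gives (2). ∎

**Theorem 1.1.** *Assume (1). Let $s>0$, $0<p,q\le\infty$ and $f\in X^s_{p,q}$. Sum the curvelet series of $f$ in any fixed order, or by any thresholding rule.*

1. *If $s>\sigma(0)$, the sums converge uniformly.*
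2. *If $s\le\sigma(0)$, they converge outside a set of Hausdorff dimension at most $D(s,p)$.*

*Proof.* For a fixed order, let $\mathcal C_n$ consist of the initial segments of $\mathbb F_n$. For thresholding, use the strict and non-strict superlevel sets of $|\langle f,\phi_i\rangle|/\|\phi_i\|_2$. Since $\lambda=\int_0^1\mathbf 1_{\{\lambda>t\}}dt$, in both cases the contribution of scale $n$ is bounded by $\mathcal M_nf$. By dominated convergence, the sums converge to $\sum_n\sum_kP_{(n,k)}^2f$ outside the Borel set

$$E=\Big\{x:\sum_{n\ge1}\mathcal M_nf(x)=\infty\Big\}.$$

If $\dim E>d>D(s,p)$, Frostman's lemma [11, Ch. 8] gives a $d$-measure carried by $E$. But $\sigma(d)<s$, so Proposition 1.1 shows that $E$ is null for this measure. This proves the second statement. For the first, apply Proposition 1.1 with $d=0$ to Dirac masses, to get $\sum_n\|\mathcal M_nf\|_\infty<\infty$. ∎

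## 2. Divergence of Curvelet Series

### 2.1. Examples at a Single Scale.

Let $Q=[0,1]^2$. From now on $n$ tends to infinity along a sequence on which $N=\alpha^{\gamma+o(1)}$.

**Definition.** A *$(d,t)$-family* consists of Schwartz functions $g_n$, finite subsums $\Gamma_n$ of their curvelet series, and measures $\mu_n$ on a fixed bounded set, such that:

1. $\hat g_n$ is supported in $\{\alpha/\alpha_0<|\xi|<\alpha_0\alpha\}$, and $\|g_n\|_p\le\alpha^{-t+o(1)}$;
2. $\mu_n$ is carried by $\{|\Gamma_n|>1\}$ and tends weakly to Lebesgue measure on $Q$;
3. $\mu_n(B(x,r))\lesssim r^d$ for $r\le1$, uniformly in $n$.

In a *thresholding family* for a rule $\lambda$, we take instead $\Gamma_n=T_{\varepsilon_n}g_n$ for some $\varepsilon_n>0$, and also require $\sup_w\|P_wg_n\|_\infty\lesssim1$.

A thresholding family for the hard rule is a family. In the second condition it is enough to have $|\Gamma_n|\gtrsim1$, since $g_n$ and $\varepsilon_n$ may be multiplied by a constant.

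*Remark 2.1.* Let $\delta\to0$, and take a square grid of mesh $r_0\asymp\delta^{d/2}$. Suppose each cell meeting $Q$ contains a set of area $\gtrsim\delta^2$ on which $|\Gamma_n|>1$. Spread mass $r_0^2$ uniformly over each such set. The resulting measures are as required: a disc of radius $r$ has mass $O(\delta^{d-2}r^2)$ if $r\le\delta$, mass $O(\delta^d)$ if $\delta\le r\le r_0$, and mass $O(r^2)$ if $r\ge r_0$.

In the next three proofs we dilate the plane by $\alpha$. Scale $n$ then has frequency $1$, and $Q$ becomes $[0,\alpha]^2$. Undoing the dilation multiplies $L_p$ norms by $\alpha^{-2/p}$. Only wedges of scales $n-1,n,n+1$ occur, and their norms $\|\psi_w\|_2$ are comparable.

**2.1.1. Focusing on a grid.** In the first example, a few strong directions are cancelled by many weak ones. Thresholding removes the weak ones.

**Lemma 2.1.** *Let $0<d<2$ and $0<p\le\infty$. Every rule has a thresholding $(d,t)$-family with*

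$$t=\frac{2-d}p+\Big(1-\frac2p\Big)_+\min\Big\{\gamma,1-\frac d2\Big\}.$$

*More precisely,*

$$\|g_n\|_p\lesssim\alpha^{-(2-d)/p}\min\{N,\alpha^{1-d/2}\}^{-(1-2/p)_+},\qquad\|g_n\|_2\lesssim\alpha^{d/2-1}. \tag{12}$$

*Proof.* Let $b\not\equiv0$ be smooth and radial, with $0\le b\le1$ and support in $\{\alpha_0^{-1/2}\le\rho\le\alpha_0^{1/2}\}$. Let $\chi$ be a Schwartz function with spectrum in the unit disc and $|\chi|\ge1$ on $B(0,2)$. For small $\eta>0$, let $h$ be the $1$-periodization of $V(\cdot/\eta)^2$, which has mean $\eta$. Until $\eta$ is fixed, constants do not depend on it.

Put $H=\alpha^{1-d/2}$. Take $M=1$ if $p\le2$, and $M=\lfloor\min(H,\eta N)\rfloor$ otherwise. Define

$$\hat F(\xi)=b(\xi)\big(h(M\omega/2\pi)-\eta\big).$$

For $z\in[0,1)^2$, let $\Omega=H^{-1}(\mathbb Z^2+z)\cap\operatorname{supp}b$. By Poisson summation,

$$g(x):=\chi(x/\alpha)\sum_{j\in\mathbb Z^2}e(j\cdot z)F(x-Hj)=\chi(x/\alpha)\,H^{-2}\sum_{\xi\in\Omega}\hat F(\xi)e(x\cdot\xi). \tag{13}$$

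*The threshold.* Let $U_w$ be the $1/\alpha$-neighborhood of $\operatorname{supp}m_w$. As $N/\alpha\to0$, these sets have bounded overlap and angular width $O(1/N)$. Put $\nu_w=\#(\Omega\cap U_w)$ and $\nu=1+H^2/N$. Then

$$\|P_wg\|_\infty\le\|\hat\chi\|_1H^{-2}\sum_{\xi\in\Omega\cap U_w}|\hat F(\xi)|,\qquad\text{so}\quad\sum_w\|P_wg\|_\infty\lesssim1. \tag{14}$$

Call $w$ *active* if $h(M\omega/2\pi)\ne0$ somewhere on $U_w$. Since $M\le\eta N$, there are $O(\eta N)$ active wedges. Choose $\varepsilon$ so that the least $\varepsilon_w$, over the three scales, equals $\|\hat\chi\|_1\eta^{1/2}\nu H^{-2}$.

If $w$ is inactive, then $|\hat F|\le\eta$ on $U_w$. Its term in (4) therefore vanishes unless $\nu_w>\eta^{-1/2}\nu$. In that case, by (8) and (14), the term is

$$O(\eta\nu_wH^{-2})=O(\eta^{3/2}\nu_w^2\nu^{-1}H^{-2}).$$

If $w$ is active, its term differs from $P_w^2g$ by $O(\varepsilon_w)$, and both vanish when $\nu_w=0$.

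Let $m=\sum_{w\text{ active}}m_w^2$, which has Lipschitz constant $O(N)$. Set

$$Z_0=H^{-2}\sum_{\xi\in\Omega}m(\xi)\hat F(\xi),\qquad Z_1=\#\{w\text{ active}:\nu_w\ge1\},\qquad Z_2=\sum_w\nu_w^2.$$

At a point $y\in H\mathbb Z^2$, the phases $e(y\cdot\xi)$, $\xi\in\Omega$, all coincide. If also $|y|\le2\alpha$, we obtain

$$|T_\varepsilon g(y)|\ge Z_0-C\eta^{1/2}\frac{\nu Z_1}{H^2}-C\eta^{3/2}\frac{Z_2}{\nu H^2}-C\frac N\alpha. \tag{15}$$

*The choice of $z$.* We average over $z$. Since $m=1$ wherever $b\,h(M\omega/2\pi)\neq0$,

$$\mathbb EZ_0=\int m\hat F=\eta\int b-\eta\int mb\ge c\eta-C\eta^2.$$

Next, $\mathbb E\nu_w\lesssim H^2/N$, so $\mathbb EZ_1\lesssim\eta\min(N,H^2)\lesssim\eta H^2/\nu$.

Two distinct points of $\Omega\cap U_w$ have the form $\xi$ and $\xi+j/H$, with $0<|j|\lesssim H$ and $|\det(\xi,j)|\lesssim H/N$. For given $j$, this confines $\xi$ to a set of area $O(H/(N|j|))$. Hence

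$$\mathbb EZ_2\lesssim H^2+\sum_{0<|j|\lesssim H}\frac{H^3}{N|j|}\lesssim\nu H^2.$$

The right side of (15) thus has mean at least $c\eta-C\eta^{3/2}-o(1)$. Fix $\eta$ small, and choose $z$ for which it is at least its mean. Then $|T_\varepsilon g(y)|\gtrsim1$ at all the points $y$ considered.

By (8) and (14), $T_\varepsilon g$ is uniformly bounded, and by Bernstein's inequality so is its gradient. The lower bound therefore persists on discs of fixed radius. Remark 2.1, with $\delta=1/\alpha$, supplies the measures.

*The norm.* Write $h-\eta=h_1'$ with $h_1$ periodic, and put $\hat F_1=b\,h_1(M\omega/2\pi)$. Cut $\xi\hat F_1(\xi)$ smoothly into $8M$ sectors. The proofs of (5) and (6) give $|\nabla F_1|\lesssim K_M$. Angular differentiation commutes with the Fourier transform, so

$$|F(x)|\le\frac{2\pi}M|x|\,|\nabla F_1(x)|\lesssim M^{-1}(1+|x|/M)^{-\kappa}.$$

As $M\le H\le\alpha$, the first expression in (13) gives $\|g\|_r\lesssim M^{-1}(M\alpha/H)^{2/r}$ for each $0<r\le\infty$. Undoing the dilation yields (12). ∎

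**2.1.2. Spreading of a spike.** Thresholding can also move mass away from a singularity. A threshold just below the largest coefficient of a spike spreads a fixed share of its energy over the full length of the curvelets.

**Lemma 2.2.** *Let $0<d\le2$ and $0<p\le2$. Every rule has a thresholding $(d,t)$-family with $t=\big(2-d+\gamma(d-p)\big)/p$.*

*Proof.* Let $b\ge0$ be smooth and radial, equal to $1$ on the unit circle, and put $\hat u_w=m_wb$. For $w$ of scale $n$, the number $U=u_w(0)\asymp1/N$ does not depend on the direction. We have $W(1)=1$ and $W(\alpha_0^{\pm1})=0$. So we can fix $b$, with support close to the circle, such that $\|u_w\|_\infty/\|\psi_w\|_2$ at scales $n\pm1$ is at most half its value at scale $n$.

For $w$ of scale $n$,

$$|u_w(x)-U|\lesssim U|x|_w,\qquad1-|u_w(x)|^2/U^2\gtrsim\min(1,|x|_w^2). \tag{16}$$

The first bound holds because $|x\cdot\xi|\lesssim|x|_w$ on the wedge. In the second, the left side is the mean of $2\sin^2\pi x\cdot(\xi-\xi')$, where $\xi,\xi'$ are independent with density $m_wb/U$. This density is $\gtrsim N$ on a rectangle with sides $c$ and $c/N$ along $\theta_w$ and $\theta_w^\perp$. Integration over that rectangle gives the bound.

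We shall fix a small $\eta$ and then a large $C_1$. Let $H=C_1\alpha(N/\alpha)^{d/2}\ge C_1N$. In each cell of a grid of mesh $H$ that meets $[0,\alpha]^2$, choose a point $y$ within $H/4$ of the center such that

$$U\sum_{w\text{ of scale }n}|\Lambda_w|\,\#\{\beta\in\Lambda_w:|\beta-y|_w\le c\eta\}\gtrsim\eta^2N. \tag{17}$$

Such a point exists because (17) holds on average. Indeed, by (7), the disc of radius $H/8$ about the center contains $\gtrsim H^2/|\Lambda_w|$ points of $\Lambda_w$, and each is counted for a set of $y$ of area $\asymp\eta^2N$.

Let $Y$ be the set of chosen points, and $g=\sum_{y\in Y}b^\vee(\cdot-y)$. If $y\in Y$ is nearest to $x$, the decay in (5) gives

$$|P_wg(x)-u_w(x-y)|\le CU(N/H)^3\le\eta U.$$

In particular, $\|P_wg\|_\infty\lesssim1/N$.

Choose $\varepsilon$ so that $\varepsilon_w=(1-4\eta)U$ at scale $n$. No coefficient of scale $n\pm1$ survives. By (16), a surviving coefficient of scale $n$ has, for some $y\in Y$,

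$$|\beta-y|_w\lesssim\eta^{1/2},\qquad P_wg(\beta)=U\big(1+O(\eta^{1/2})\big).$$

Conversely, if $|\beta-y|_w\le c\eta$, then $|P_wg(\beta)|\ge(1-2\eta)U$, so the factor $\lambda_\beta=\lambda(|P_wg(\beta)|/\varepsilon_w)$ is at least $2\eta$.

It follows that $T_\varepsilon g=\sum_yG_y(\cdot-y)$, where

$$\hat G_y=\sum_km_{(n,k)}q_k,\qquad q_k(\xi)=|\Lambda_w|\sum_\beta\lambda_\beta P_wg(\beta)\,e\big((y-\beta)\cdot\xi\big).$$

Here $w=(n,k)$, and $\beta$ runs over the survivors attached to $y$. Put $A_k=U|\Lambda_w|\sum_\beta\lambda_\beta$. Then $0\le A_k\lesssim1$ by (7), and $\sum_kA_k\gtrsim\eta^3N$ by (17). On the wedge,

$$q_k=A_k\big(1+O(\eta^{1/2})\big),\qquad|\partial_\omega q_k|\lesssim\eta^{1/2}NA_k.$$

So in the sector where $u=N\omega/2\pi-k$ lies in $[0,1]$,

$$\partial_\omega\hat G_y=\frac N{2\pi}W(\rho)\big(A_kV'(u)+A_{k+1}V'(u-1)\big)+O\big(\eta^{1/2}N(A_k+A_{k+1})\big).$$

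The functions $V'(u)$ and $V'(u-1)$ are linearly independent on $[0,1]$, because $(V(u),V(u-1))$ traces a quarter circle. Fix $\eta$ so small that the main term dominates in $L_2$ of each sector. By Plancherel's theorem,

$$\int|x|^2|G_y|^2\,dx\gtrsim\|\partial_\omega\hat G_y\|_2^2\gtrsim N\sum_kA_k^2\ge\Big(\sum_kA_k\Big)^2\gtrsim N^2.$$

On the other hand, $|G_y|\lesssim K_N$ by (5) and (6), so the integrand is $O((1+|x|/N)^{-2\kappa})$. Hence $|G_y|\gtrsim1/N$ on a subset of $B(0,C_2N)$ of area $\gtrsim N^2$, with constants independent of $C_1$. There the other points of $Y$ contribute $O(N^{-1}C_1^{-3})$, which is negligible once $C_1$ is large.

Take $g_n=Ng(\alpha\,\cdot)$. Remark 2.1 applies with $\delta=N/\alpha$, and

$$\|g_n\|_p\lesssim NH^{-2/p}\asymp\alpha^{-(2-d)/p}N^{1-d/p}.\qquad∎$$

**2.1.3. Splitting of a row of spikes.** Neither example reaches $\sigma(d)$ when $\gamma>0$, $1<p<2$ and $1<d<2$. For this range we use a multiplier that depends only on direction and acts as a prism. It sends each harmonic of a row of spikes to a different line.

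**Lemma 2.3.** *If $1<p<2$ and $1<d<2$, there is a $(d,\sigma(d))$-family.*

*Proof.* Fix a small $c_0>0$ and a Schwartz function $v\ne0$ on $\mathbb R$ with spectrum in $[-c_0,c_0]$. For a small constant $\eta$, put

$$J=\lceil N^{d-1}\rceil,\qquad L=\eta N,\qquad H=\alpha^{2-d}N^{d-1}.$$

Each of $J$, $L/J$, $H/N$ and $\alpha/H$ tends to infinity. Let $v_H=\sum_{l\in\mathbb Z}v(\cdot-lH)$, and let $j$ run over the integers with $|j/J-1|\le c_0$. Define

$$G(x)=v_H(x_1)\sum_je(jx_2/J).$$

Write $[\,\cdot\,]$ for the mean over a period. The usual bounds for the Dirichlet kernel give $[|G|^2]\asymp J/H$ and $[|G|^p]\lesssim J^{p-1}/H$.

On the line $\xi_2=j/J$, the multiplier $u(\xi)=e(-L\xi_1/\xi_2)$ acts as translation in $x_1$ by $t_j=LJ/j$. It therefore maps $G$ to

$$G^*(x)=\sum_jv_H(x_1-t_j)\,e(jx_2/J).$$

The points $t_j$ lie in $[L/2,2L]$ and have gaps $\asymp L/J$. Thus $|G^*|\lesssim1$.

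*The choice of a subseries.* Consider the wedges that meet the spectrum of $G$. Since $u$ is homogeneous of degree zero, $\sum_wu(\theta_w)m_w^2=u+O(\eta)$ on that spectrum. For $\eta$ small, Parseval's identity gives

$$\Big|\sum_wu(\theta_w)\big[P_w^2G\cdot\overline{G^*}\big]\Big|\ge\tfrac12[|G|^2].$$

Write the positive and negative parts of the real and imaginary parts of $u(\theta_w)$ as integrals of indicator functions. We find a set $\mathcal A$ of wedges such that $G_{\mathcal A}=\sum_{w\in\mathcal A}P_w^2G$ satisfies

$$\big|[G_{\mathcal A}\overline{G^*}]\big|\ge\tfrac18[|G|^2],\qquad[|G_{\mathcal A}|^2]\le[|G|^2]. \tag{18}$$

Let $S$ be the set of $x$ with $x_1$ within $C_1$ of $\{t_j\}+H\mathbb Z$, and let $E=\{x\in S:|G_{\mathcal A}(x)|>c_1\}$. By orthogonality in $x_2$, $[|G^*|^2\mathbf 1_{S^c}]\lesssim J/(C_1H)$. Split the first mean in (18) over $S^c$, $S\setminus E$ and $E$. This gives

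$$\frac JH\lesssim C_1^{-1/2}\frac JH+c_1C_1\frac JH+\Big(\frac JH\Big)^{1/2}[\mathbf 1_E]^{1/2}.$$

Taking $C_1$ large and then $c_1$ small, we get $[\mathbf 1_E]\gtrsim J/H\asymp\alpha^{d-2}$.

*The measures.* An interval of length $R\in[1,\alpha]$ contains $O(R^{d-1})$ points of $\{t_j\}+H\mathbb Z$. Indeed, their number is $O(1+RJ/N)$ for $R\le N$, is $O(J)$ for $N\le R\le H$, and is $O(RJ/H)$ for $R\ge H$. So $S$ meets any disc of radius $R\le\alpha$ in area $O(R^d)$. The measures

$$d\mu_n=[\mathbf 1_E]^{-1}\mathbf 1_E(\alpha x)\mathbf 1_Q(x)\,dx$$

therefore satisfy $\mu_n(B(x,r))\lesssim r^d$. They tend to Lebesgue measure on $Q$, because the periods $H$ and $J$ of $E$ are $o(\alpha)$.

*Localization.* Let $\chi$ be the convolution of $\mathbf 1_{B(0,4\alpha)}$ with a fixed Schwartz function of integral $1$ and spectrum in $B(0,c_0)$. Put $g=\chi G$. For $c_0$ small, its spectrum lies in the required annulus.

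We have $\chi=1+O(\alpha^{-\kappa})$ on $B(0,3\alpha)$ and $|G|\lesssim J$, and the kernel of $\sum_{\mathcal A}P_w^2$ is $O(K_N)$. Since $\gamma<1$, it follows that $\sum_{\mathcal A}P_w^2g=G_{\mathcal A}+o(1)$ uniformly on $B(0,2\alpha)$. By (3), the left side is a uniformly convergent subseries of the curvelet series of $g$. Some finite subsum thus exceeds $c_1/2$ in modulus on $E\cap[0,\alpha]^2$. Finally,

$$\|g(\alpha\,\cdot)\|_p^p\lesssim J^{p-1}/H\asymp\alpha^{d-2}N^{-(2-p)(d-1)}.\qquad∎$$

### 2.2. Sets of Divergence.

**2.2.1. Besov regularity.** The following lemma is a simple case of the Frostman-type principle for limsup sets of Persson and Reeve [12]. We include a proof.

**Lemma 2.4.** *Let $0<d\le2$. Let measures $\mu_l$, carried by open sets $E_l$, tend weakly to Lebesgue measure on $Q$ and satisfy $\mu_l(B(x,r))\le Cr^d$ for $r\le1$. Then $\dim(\limsup E_l)\ge d$. If $d=2$, then $\limsup E_l$ contains almost every point of $Q$.*

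*Proof.* Fix $0<t<d$ and write $I(\mu)=\iint|x-y|^{-t}d\mu\,d\mu$. Let $\varphi$ be a continuous probability density with compact support in the interior of $Q$. Then $\varphi\mu_l\to\varphi\,dx$ weakly. Also $I(\varphi\mu_l)\to I(\varphi\,dx)$, because the region $|x-y|<r$ contributes $O(r^{d-t})$ uniformly.

Take $l$ large, and restrict $\varphi\mu_l$ to a compact subset of $E_l\cap\{\varphi>0\}$ carrying nearly all its mass. Mollify, which does not increase $I$, and normalize. We obtain a continuous probability density, compactly supported in $E_l\cap\{\varphi>0\}$, whose energy exceeds that of $\varphi$ by as little as we wish.

Iterate with summable errors. A weak limit of the densities is a probability measure of finite energy on $\limsup E_l$. This set therefore has dimension at least $t$ [11, Ch. 8].

If $d=2$, the $\mu_l$ have uniformly bounded densities. Then $\limsup E_l$ fills a fixed proportion of every disc in $Q$, and the Lebesgue density theorem applies. ∎

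**Theorem 2.1.** *Assume (1). Let $0<p,q\le\infty$ and $0<s<\sigma(0)$.*

1. *There are $f\in X^s_{p,q}$ and a rearrangement of its curvelet series whose set of divergence has Hausdorff dimension exactly $D(s,p)$.*
2. *Exclude the case where $1<p<2$ and $\gamma(2/p-1)\le s<1/p$. Then, for every thresholding rule, there is $f\in X^s_{p,q}$ for which thresholding diverges on a set of dimension exactly $D(s,p)$.*
3. *If $s<\gamma(2/p-1)$, the divergence in both statements can be made to occur almost everywhere on $Q$.*

*Proof.* Write $D=D(s,p)$. By (2), $D>0$ and $\sigma(d)>s$ for all $d<D$. The lemmas of §2.1 provide $(d,\sigma(d))$-families as follows.

| Range | Source | Thresholding family |
|---|---|---|
| $p\ge2$, $0<d<2$ | Lemma 2.1 | yes |
| $p<2$, $0<d\le\min(p,1)$ | Lemma 2.1 | yes |
| $p\le1$, $p<d<2$ | Lemma 2.2 | yes |
| $1<p<2$, $1<d<2$ | Lemma 2.3 | no |
| $p<2$, $d=2$ | Lemma 2.2 | yes |

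If $s<\gamma(2/p-1)=\sigma(2)$, put $d_l=2$ for all $l$. Otherwise let $(d_l)$ take infinitely often each value of a sequence in $(0,D)$ that increases to $D$. The fourth row is never needed for the second statement, since $D\le1$ when $1<p<2$ and $s\ge1/p$.

From the family for $d_l$, take a member of scale $n_l$, and denote it by $g_l,\Gamma_l,\mu_l$. Let $n_l$ grow so fast that $n_{l+1}>n_l+2$ and

$$\alpha_0^{sn_l}\|g_l\|_p\le2^{-l}.$$

Then $f=\sum_lg_l$ belongs to $B^s_q(L_p)$. If $p>2$, by (12) we may also require $\|g_l\|_2\le2^{-l}$. Thus $f\in X^s_{p,q}$, and the coefficients of different $g_l$ occupy disjoint sets of indices.

Let $E=\limsup\{|\Gamma_l|>1\}$. Apply Lemma 2.4 along each subsequence on which $d_l$ is constant. It gives $\dim E\ge D$, and full measure in $Q$ when $d_l\equiv2$. In view of Theorem 1.1, it remains to prove divergence on $E$.

For the first statement, order the indices so that those occurring in each $\Gamma_l$ are consecutive. The Cauchy criterion then fails at every point of $E$.

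For the second, write $\Gamma_l=T_{\varepsilon_l}g_l$, and let $\varepsilon_l'=\sup_i|\langle g_l,\phi_i\rangle|/\|\phi_i\|_2$. By the definition of a thresholding family and (5),

$$\varepsilon_l<\varepsilon_l'\lesssim N_{n_l}^{1/2}\alpha_0^{-n_l}.$$

Put $f_l=g_1+\dots+g_{l-1}$. Then $T_\varepsilon f_l\to f_l$ uniformly as $\varepsilon\to0$. We may therefore choose $n_l$ inductively so large that $\varepsilon_l'<\varepsilon_{l-1}/2$, and $\|T_\varepsilon f_l-f_l\|_\infty<1/4$ for all $\varepsilon\le\varepsilon_l'$.

Both thresholds $\varepsilon_l$ and $\varepsilon_l'$ annihilate every $g_j$ with $j>l$, and $\varepsilon_l'$ also annihilates $g_l$. Hence

$$|T_{\varepsilon_l}f-T_{\varepsilon_l'}f|\ge|\Gamma_l|-\tfrac12,$$

and $T_\varepsilon f$ has no limit at any point of $E$. ∎

*Remark 2.2.* In the range excluded from the second statement, the same proof with Lemmas 2.1 and 2.2 gives divergence of thresholding on a set of dimension at least

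$$\min\Big\{2,\ \max\Big\{2-sp,\ \frac{2-sp-\gamma p}{1-\gamma}\Big\}\Big\}.$$

Where this is smaller than $D(s,p)$, we do not know the exact value for thresholding.

**2.2.2. Lipschitz regularity.** For weights of power type, the borderline case can be settled as well.

**Corollary 2.1.1.** *Suppose $\tau(\alpha)\asymp\alpha^{-\gamma}$ as $\alpha\to\infty$, with $0<\gamma<1$, and let $0<s<1$. Consider functions in $\operatorname{Lip}(s,\mathbb R^2)\cap L_2$, summed either by arbitrary rearrangements or by any one thresholding rule. If $s>\gamma$, the sums always converge uniformly. If $s\le\gamma$, the largest dimension of a set of divergence is exactly $2-2s$.*

*Proof.* The class in question is $X^s_{\infty,\infty}$, and $\sigma(0)=\gamma$. Theorems 1.1 and 2.1 give everything except the example for $s=\gamma$. For this, use Lemma 2.1 with $d=2-2\gamma$. By (12), $\|g_n\|_\infty+\|g_n\|_2\lesssim\alpha^{-\gamma}$. The sum formed in the proof of Theorem 2.1, with $d_l\equiv2-2\gamma$, therefore lies in $X^\gamma_{\infty,\infty}$. The rest of that proof is unchanged. ∎

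*Remark 2.3.* The transition at $s=\gamma$ is abrupt. For parabolic curvelets, a function in $\operatorname{Lip}(1/2)\cap L_2$ can have a set of divergence of dimension one, while any larger exponent gives uniform convergence. Also $D(s,\infty)=D(s,2)$ for $s\le\gamma$. In that range a Lipschitz condition gives no better bound on the dimension than a Sobolev condition of the same order.
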